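# Differential Privacy in Traffic Monitoring and the Growth of the Road Network

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Traffic Monitoring, Lower Bounds, Volume Growth

**Abstract:** Gelderie, Luff and Brodschelm release real-time counts for $R$ routes over $L$ time steps, tracking each vehicle for $T$ steps. They obtain $\varepsilon$ differential privacy with maximum error $2T\ln(LR/\beta)/\varepsilon$. We show that how far this product can be reduced depends on how fast balls grow in the road network $(V,E)$. We count vehicles by their last $w$ tracking points, so that $w=T$ is the original statistic, and take $1/T\le\varepsilon\le1$. For every network and every $w$ we give a distributed algorithm built from light-tailed noise and rare ghost cars. For $w=T$ and bounded degree, it lowers the dependence on $T$ from $T^2$ to $T\ln T$. For two-way networks in which vehicles may wait, we prove a lower bound against all algorithms. When $w$ is fixed and $\ln|V|=O(T/\ln\ln T)$, the bounds match for many growth rates. The optimal error then has order $(TF+\ln(L|V|/\beta))/\varepsilon$, where $F=1$ for polynomial growth, $F=\ln\ln|V|$ for bounded-degree expanders and $F=\ln|V|$ for complete graphs. On homogeneous networks with ball sizes $\exp(\Theta(r/\ln^p r))$, the factor $F$ is bounded exactly when $p>1$.

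## 1 INTRODUCTION

Traffic management needs live counts, and every count is made of individual journeys. (Gelderie et al., 2024) model this task on a graph of tracking points and protect each journey with differential privacy (DP). Their Theorem 2 adds independent Laplace noise to every count. With probability $1-\beta$, all errors are at most

$$2T\ln(LR/\beta)/\varepsilon. \tag{1}$$

They also send noise through the city on "ghost cars", and suggest adapting such schemes to the topology of the graph.

Each factor in (1) is necessary on its own. Their product pays for a vehicle that visits an exceptionally noisy count at every step. In a real city such counts are far apart, and no vehicle can reach many of them. We ask how much this observation is worth.

To separate the geometry of the city from the length of the recorded routes, we count each vehicle under its last $w$ tracking points. Bound (1) holds for every $w$. For $1/T\le\varepsilon\le1$ we prove the following.

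- **An algorithm for every city.** Its error is controlled by the growth of balls (theorem 1). It runs in real time at the tracking points.
- **A lower bound.** It holds for all algorithms on every connected two-way network in which vehicles may wait (theorem 4).
- **Matching orders for fixed $w$.** On a square grid of any size, the optimal error has order $(T+\ln(L|V|/\beta))/\varepsilon$, so the product becomes a sum. On expanders this is impossible. Corollary 9 lists these and intermediate cases.

If balls of radius $r$ have size $b(r)$, the quantity behind both bounds is

$$\int_1^T\frac{\ln b(r)}{r^2}\,dr .$$

For fixed $w$, on homogeneous two-way networks that are not too large, our bounds differ by at most a factor $O(\ln\ln T)$. For $w=T$ and bounded degree, we improve (1) but leave a factor $O(\ln T)$ open.

**Related Work** DP is due to (Dwork et al., 2006) and continual observation to (Dwork et al., 2010). Earlier work on streams of counts and on spatio-temporal densities includes (Kellaris et al., 2014; Acs and Castelluccia, 2014). We know of no earlier bound on the optimal error in terms of network growth.

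For $N$ arbitrary counts, (Steinke and Ullman, 2016) remove the logarithm from the Laplace bound and obtain error $O(N/\varepsilon)$. Here $N$ is far larger than $T$. We use their noise density in theorem 3. Under $(\varepsilon,\delta)$ DP, the logarithm was reduced or removed by (Ganesh and Zhao, 2021; Ghazi et al., 2021; Dagan and Kur, 2022). Our light-tailed base noise follows the first and last of these. Removing $\delta$ by mixing in a rare wide distribution is also a known idea (see Lin et al., 2025). Our ghost cars do this locally and at several scales.

For $w=T$ the counts form trees of depth $T$. (Ghazi et al., 2023) prove that error $\Omega(T/\varepsilon)$ is necessary there, even per count. (Lebeda and Wu, 2026) achieve error $O((T+\ln(1/\beta))/\varepsilon)$ on binary trees, for the offline task of comparing all counts with one threshold.

Our lower bound uses packing (Hardt and Talwar, 2010) and a flat input distribution (Bhaskara et al., 2012). Accumulating noise over scales is the strategy behind the tight bounds for continual counting (Bairaktari et al., 2026; Harrison and Leeman, 2026). Telescoping logarithms of ball volumes is familiar from (Fakcharoenphol et al., 2004).

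## 2 PRELIMINARIES

**Notation** Distances in a graph ignore the directions of edges. For real $r\ge0$, the ball $B(v,r)$ consists of the vertices at distance at most $r$ from $v$. We write $1_P$ for the indicator vector of a set $P$.

**Differential Privacy** Adjacency is specified in section 3.

**Definition 1.** An algorithm $\mathcal A$ is *$\varepsilon$ DP* if $\Pr[\mathcal A(s)\in S]\le e^\varepsilon\Pr[\mathcal A(s')\in S]$ for all adjacent inputs $s,s'$ and all measurable $S$. It has *$(\alpha,\beta)$ error* for a statistic $f$ if $\Pr[\|\mathcal A(s)-f(s)\|_\infty\le\alpha]\ge1-\beta$ for every $s$.

For inputs joined by $k$ adjacency steps, the privacy inequality holds with factor $e^{\varepsilon k}$. This is called *group privacy*.

## 3 PROBLEM STATEMENT AND GROWTH

The city is a finite directed graph $\mathcal G=(V,E)$ with in- and out-degrees at most $\Delta\ge1$. A *route* is a walk in $\mathcal G$. Fix a time-to-live $T\ge2$, a horizon $L\ge T$ and a window $1\le w\le T$. Let $\mathcal R_w$ be the set of routes with between $1$ and $w$ vertices, and put $R=|\mathcal R_w|$.

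A *cell* is a pair $(t,x)$ with $1\le t\le L$ and $x\in\mathcal R_w$. A *trip* follows a route of at most $T$ vertices at consecutive times. At each of these times it occupies the cell given by its last $w$ vertices, or by all its vertices if it has fewer. We identify a trip with the set $P$ of cells it occupies.

An input $s$ is a finite multiset of trips, and the statistic is $f(s)=\sum_{P\in s}1_P$.

**Definition 2.** Two inputs are *adjacent* if they differ by adding, removing or replacing one trip.

This covers ID adjacency as used in the proofs of (Gelderie et al., 2024). Our lower bounds need only addition and removal.

Join $x,x'\in\mathcal R_w$ if a vehicle can pass from $x$ to $x'$ by driving along one edge. Let $b_w(r)$ be the largest size of a ball of radius $r$ in this graph. Its degree is at most $2\Delta+1$, and at most $w\Delta^{w-1}$ routes end at any tracking point. Hence

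$$b_w(r)\le(2\Delta+2)^r,\qquad b_w(r)\le w\Delta^{w-1}b_1(r). \tag{2}$$

For integers $r\ge1$ put $h(r)=\ln\big((r+1)\,b_w(r)\big)$. This function is increasing and subadditive.

**Definition 3.** Let $r_g=2^{2^g-1}$, and let $K$ be the number of integers $g\ge0$ with $r_g\le T$. For $0\le g<K$ put

$$a_g=\frac{h(r_g)}{r_g},\qquad \gamma_g=2^ga_g,\qquad \Gamma_-=\sum_g\gamma_g,\qquad \Gamma_+=\Big(\sum_g\sqrt{\gamma_g}\Big)^2 .$$

We have $K\le\min\{T,\,1+\log_2(1+\log_2T)\}$ and $\ln2\le\Gamma_-\le\Gamma_+\le K\Gamma_-$. Subadditivity, and the fact that $\ln(1+r)/r$ decreases, give

$$a_{g+1}\le a_g,\qquad h(\tau)\le a_g\tau+h(r_g),\qquad a_gT\ge\ln(T+1). \tag{3}$$

**Discussion:** For $w=1$ the statistic counts vehicles per location, and for $w=3$ it counts turns. For $w=T$ it is the statistic of (Gelderie et al., 2024). In every case the whole trip is protected. Like (1), our error bounds refer to inputs with any number of vehicles.

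## 4 UPPER AND LOWER BOUNDS

### 4.1 Light Tails and Rare Ghost Cars

Every cell receives independent base noise whose logarithmic density becomes steeper away from zero. This alone is not private enough, because a trip may happen to meet many steep cells. Ghost cars supply a likelier explanation for each such coincidence.

**Budgets** Put $S=\sum_g\sqrt{\gamma_g}$, $\eta_{-1}=0$ and

$$\eta_g=\frac{\eta_{g-1}}2+\sqrt{\gamma_g}+\frac SK,\qquad \varepsilon_g=\frac{\varepsilon\,\eta_g}{48S},\qquad \omega_g=\Big\lceil\frac{32a_gT}{\varepsilon_g}\Big\rceil .$$

Summing the recursion gives $\sum_g\eta_g\le4S$, and (3) gives $\gamma_{g+1}\le2\gamma_g$. Therefore

$$\sum_g\varepsilon_g\le\frac\varepsilon{12},\qquad \varepsilon_g\ge\frac{\varepsilon}{48K},\qquad \frac12\le\frac{\varepsilon_{g+1}}{\varepsilon_g}\le2. \tag{4}$$

**Base noise** Let $I=\lfloor\log_2T\rfloor$. The *class* of $i\in\{0,\dots,I\}$ is the index $g(i)$ with $r_{g(i)}\le2^i<r_{g(i)+1}$. Class $g$ contains at most $2^g$ indices. Define

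$$\theta_i=\varepsilon_{g(i)}2^i/T\quad(0\le i\le I),\qquad \theta_{I+1}=\theta_I .$$

By (4), $\theta_i\le\theta_{i+1}\le4\theta_i$.

Split the non-negative integers into consecutive *layers* $0,\dots,I+1$. Layer $i\le I$ has $\omega_{g(i)}$ elements, and the last layer is infinite. Let $\varphi(0)=0$, and let $\varphi(n+1)-\varphi(n)=\theta_i$ for $n$ in layer $i$. The base noise takes the value $n\ge0$ with probability proportional to $e^{-\varphi(n)}$.

**Ghosts** A *ghost* $\sigma$ of class $g$ is a sequence of cells $(t_1,x_1),\dots,(t_n,x_n)$ with labels $i_1,\dots,i_n$ of class $g$, such that

- $t_1<\dots<t_n<t_1+T$;
- the distance between $x_l$ and $x_{l+1}$ is at most $t_{l+1}-t_l$;
- the *weight* $m(\sigma)=\sum_l2^{i_l}$ is at least $T$.

Put $q_\sigma=\exp(-16a_gm(\sigma))$. Let $e_\sigma$ be the vector that equals $\omega_g+1$ on the cells of $\sigma$ and zero elsewhere.

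```
1 procedure Release(t)
2   for j ∈ {1,2} and every cell c at time t
3     U[j,c] ← base noise
4     for every ghost σ whose first cell is c
5       N[j,σ] ← n with probability (1 − q_σ)·q_σ^n, n ≥ 0
6     X[j,c] ← U[j,c] + Σ_σ N[j,σ]·e_σ(c)
7   output f_c + X[1,c] − X[2,c] for every cell c at time t
```

Algorithm 1: Counting with rare ghost cars. All draws are independent.

**Theorem 1.** *For every city, every $w$ and $1/(2T)\le\varepsilon\le1$, algorithm 1 is $\varepsilon$ DP. For every $\beta\in(0,1)$ it has $(\alpha,\beta)$ error with*

$$\alpha=\frac{1584\,T\,\Gamma_++336\,K\ln(6LR/\beta)}{\varepsilon}.$$

The network enters the proof only through the next lemma, which is proved in the appendix.

**Lemma 2.** *For every cell $c$ and class $g$, the sum of $q_\sigma$ over the ghosts of class $g$ containing $c$ is at most $e^{-6a_gT}/100$.*

*Proof of Theorem 1.* Let $X=U+\sum_\sigma N_\sigma e_\sigma$ be one of the two copies. Fix a trip $P$. We first show that

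$$\Pr[X+1_P=z]\le e^{\varepsilon/2}\Pr[X=z]\qquad\text{for all }z. \tag{5}$$

Let $p$ be the probability mass function of $U$, and let $u$ be a possible value. Give a cell $c\in P$ the label $i$ if $u_c$ lies in layer $i+1$. Cells in layer $0$ get no label. If the cells with labels of class $g$ have weight at least $T$, they form a ghost $\sigma_g$ contained in $P$. Otherwise put $\sigma_g=\emptyset$ and $e_{\sigma_g}=0$. Define

$$u'=u+1_P-\sum_ge_{\sigma_g}.$$

We bound $\ln(p(u)/p(u'))=\sum_{c\in P}(\varphi(u'_c)-\varphi(u_c))$ in three parts.

- Unlabelled cells rise by one. Together they contribute at most $T\theta_0=\varepsilon_0$.
- If $\sigma_g=\emptyset$, the cells of class $g$ rise by one. A cell with label $i$ contributes $\theta_{i+1}\le4\varepsilon_g2^i/T$. Their weight is below $T$, so they contribute at most $4\varepsilon_g$.
- If $\sigma_g\ne\emptyset$, the cells of class $g$ fall by $\omega_g$. A cell with label $i$ stays in layer $i$ or above, so $\varphi$ falls by at least $\theta_i\omega_g\ge32a_g2^i$. These cells contribute at most $-32a_gm(\sigma_g)=2\ln q_{\sigma_g}$.

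Write $C_g(\emptyset)=e^{4\varepsilon_g}$ and $C_g(\sigma)=q_\sigma^2$. We have shown $p(u)\le e^{\varepsilon_0}\prod_gC_g(\sigma_g)\,p(u')$. Now sum over all tuples $(\sigma_g)_g$ in which $\sigma_g$ is empty or a ghost of class $g$ contained in $P$. For every $z$,

$$\Pr[U+1_P=z]\le e^{\varepsilon_0}\sum_{(\sigma_g)}\ \prod_gC_g(\sigma_g)\cdot\Pr\Big[U+\sum_ge_{\sigma_g}=z\Big].$$

The ghost counts are independent of $U$, so the same inequality holds with $X$ in place of $U$.

Adding $e_\sigma$ to $X$ amounts to increasing $N_\sigma$ by one, and $\Pr[N_\sigma+1=n]\le\Pr[N_\sigma=n]/q_\sigma$. Hence

$$\Pr[X+1_P=z]\le e^{\varepsilon_0}\prod_g\Big(e^{4\varepsilon_g}+\sum_{\sigma\subseteq P\text{ of class }g}q_\sigma\Big)\cdot\Pr[X=z].$$

By lemma 2, (3) and (4), each inner sum is at most

$$\frac{T}{100(T+1)^6}\le\frac1{96T^2}\le\varepsilon_g .$$

The whole factor is thus at most $\exp(\varepsilon_0+5\sum_g\varepsilon_g)\le e^{\varepsilon/2}$, which proves (5).

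Let $Z$ be the difference of the two copies. Applying (5) to one copy or the other gives

$$\Pr[Z\pm1_P=z]\le e^{\varepsilon/2}\Pr[Z=z]. \tag{6}$$

A replacement is one removal and one addition, so the algorithm is $\varepsilon$ DP.

We turn to the error. By (3) and (4), $\omega_g+1\le33a_gT/\varepsilon_g$. Since $\eta_g\ge\sqrt{\gamma_g}$, the finite layers have total width

$$W\le\sum_g2^g\omega_g\le\frac{33\cdot48\,TS}{\varepsilon}\sum_g\frac{\gamma_g}{\eta_g}\le\frac{1584\,T\,\Gamma_+}{\varepsilon}.$$

Put $\lambda=\varepsilon/(336K)$, so that $\lambda\le\varepsilon_g/7$ for all $g$. The last layer has slope $\theta_I\ge\varepsilon_{K-1}/2\ge2\lambda$. Hence $\Pr[U_c>W+y]\le e^{-2\lambda y}$ for $y\ge0$, and $\mathbb E\,e^{\lambda(U_c-W)}\le2$.

Next let $\sigma$ be a ghost of class $g$ containing $c$. We have $\lambda(\omega_g+1)\le5a_gT$, and $q_\sigma e^{5a_gT}\le\frac12$ by lemma 2. Therefore

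$$\mathbb E\,e^{\lambda(\omega_g+1)N_\sigma}\le\frac1{1-q_\sigma e^{5a_gT}}\le\exp\big(2q_\sigma e^{5a_gT}\big).$$

Multiplying these bounds and using lemma 2 again,

$$\mathbb E\,e^{\lambda(X_c-W)}\le2\exp\Big(\frac{2K}{100(T+1)}\Big)\le3 .$$

Both copies are non-negative, so $|Z_c|$ is at most the larger of them. Markov's inequality and a union bound over $2LR$ variables finish the proof. □

*Remark 1.* Algorithm 1 can run at the tracking points. Each point handles the routes ending there and forwards a vehicle's recent route along with its time-to-live. A ghost travels at most one edge per step, in either direction, and is sent only if $N_\sigma>0$. The appendix shows how to sample the ghosts without listing them.

### 4.2 Long Horizons and High Confidence

The factor $K$ in front of $\ln(L/\beta)$ can be removed, at the cost of sampling some of the noise jointly. Partition $\{1,\dots,L\}\times V$ into *zones*, and assign each trip to the zone containing its starting time and place.

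**Theorem 3.** *Let $1/T\le\varepsilon\le1$. Suppose that the trips of one zone can occupy at most $M$ cells altogether, and that each cell can be occupied from at most $k$ zones. Then a real-time $\varepsilon$ DP algorithm has $(\alpha,\beta)$ error with*

$$\alpha=O\Big(\frac k\varepsilon\big(T\,\Gamma_++K\ln(2M)+\ln(2L|V|/\beta)\big)\Big).$$

*Proof.* Fix a zone. Let $p$ be the law of the noise of algorithm 1 with parameter $\varepsilon/2$, restricted to the cells that this zone's trips can occupy. The tail bound above gives $p(\|z\|_\infty\le\alpha_0)\ge\frac12$ for some $\alpha_0=O((T\Gamma_++K\ln(2M))/\varepsilon)$.

Draw the zone's noise in advance from

$$\tilde p(z)\ \propto\ p(z)\exp\big(-\tfrac\varepsilon4\max\{\|z\|_\infty-\alpha_0,\,0\}\big).$$

The normalizing constant is at least $\frac12$. Hence $\tilde p(\|z\|_\infty>\alpha_0+y)\le2e^{-\varepsilon y/4}$. By (6), $\tilde p(z\pm1_P)\le e^{\varepsilon/4}e^{\varepsilon/4}\tilde p(z)$ for every trip $P$ of the zone.

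Perturb the counts of each zone independently and release their sum. Adding or removing a trip affects one zone and costs $\varepsilon/2$. A union bound over at most $L|V|$ zones gives the error. □

Intervals of $T$ starting times always give $k=2$ and $M=2TR$.

### 4.3 A Lower Bound

Call a city *two-way* if it is connected, $|V|\ge2$, the edge relation is symmetric and every vertex has a loop. A loop lets a vehicle wait at a tracking point. For a probability distribution $\mu$ on $V$ put

$$H_\mu(r)=\mathbb E_{v\sim\mu}\ln\frac{\mu(B(v,r))}{\mu(v)},\qquad \Psi_\mu=\sum_{i=0}^{I}\frac{H_\mu(2^i)}{2^i}.$$

For uniform $\mu$, the number $H_\mu(r)$ is the average of $\ln|B(v,r)|$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let the city be two-way, $0<\varepsilon\le1$ and $0<\beta\le\frac12$. If an $\varepsilon$ DP algorithm has $(\alpha,\beta)$ error, then for every $\mu$*

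$$\varepsilon(\alpha+1)\ge c\Big(T+\frac{T\,\Psi_\mu}{w^2}+\ln\frac{L|V|}{\beta}\Big).$$

*This holds even if the algorithm sees the whole input in advance.*

Fix such an algorithm $\mathcal A$ and put $k_0=\lfloor2\alpha\rfloor+1$. The first and last terms follow from ordinary packing.

**Lemma 5.** $\varepsilon(2\alpha+1)\ge\max\{T\ln2,\ \ln(L|V|/(2\beta))\}$.

*Proof.* There are $Q\ge\max\{2^T,L|V|\}$ distinct trips. The sets of $\alpha$-accurate outputs for the inputs "$k_0$ copies of $P$" are pairwise disjoint. They are also disjoint from the set of accurate outputs for the empty input. Group privacy gives $Q(1-\beta)e^{-\varepsilon k_0}\le\beta$, so $\varepsilon k_0\ge\ln(Q/(2\beta))$. □

For the middle term we show that, within any ball, few locations have an error close to the largest one. The largest error must then increase as the ball grows.

Let $\mathcal P$ be the set of trips with $T$ vertices that start at time $1$, and put $m=3k_0|\mathcal P|$. Draw an input $s$ by giving each trip in $\mathcal P$ an independent uniform multiplicity in $\{0,\dots,m-1\}$. Let $Z=\mathcal A(s)-f(s)$.

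Write $v^w$ for the route that stays at $v$ for $w$ steps. Condition $Z$ on $\|Z\|_\infty\le\alpha$, and choose $t\in\{w,\dots,T\}$ uniformly and independently. This defines a random function

$$z\colon V\to[-\alpha,\alpha],\qquad z(v)=Z_{(t,v^w)} .$$

For nonempty $B\subseteq V$ and $k>0$, let $n_k(B)\ge1$ be the number of $v\in B$ with $z(v)>\max_Bz-k$.

**Lemma 6.** *If all distances between points of $B$ are at most the integer $D$, then for every real $k>0$*

$$\mathbb E\ln n_k(B)\le\frac{w(D+w)}{T}\,(\varepsilon k+2).$$

*Proof.* First let $k\le k_0$ be an integer, and do not condition $Z$. Let $P\in\mathcal P$. If $s$ contains at least $k$ copies of $P$, remove $k$ of them to obtain $s'$. Then $Z+k1_P=\mathcal A(s)-f(s')$. The map $s\mapsto s'$ is injective, and $s'$ is as likely as $s$. Group privacy therefore gives, for every measurable $\mathcal S$,

$$\Pr[Z+k1_P\in\mathcal S]\le e^{\varepsilon k}\Pr[Z\in\mathcal S]+\frac1{3|\mathcal P|}. \tag{7}$$

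Let $t_1<\dots<t_l$ be the elements of $\{w,\dots,T\}$ in one residue class modulo $D+w$. For each $\mathbf v\in B^l$ choose a trip $P_{\mathbf v}\in\mathcal P$ that occupies $(t_j,v_j^w)$ for every $j$. Such a trip exists, because the vehicle has time to drive to the next point and wait there. These trips are distinct.

Let $\mathcal S_{\mathbf v}$ be the set of error vectors for which, at each time $t_j$, the point $v_j$ is the unique maximizer over $B$ of the error at $(t_j,v^w)$. These sets are disjoint. Suppose that under $Z$ each $v_j$ falls short of the maximum by less than $k$. A trip occupies one cell at a time, so then $Z+k1_{P_{\mathbf v}}\in\mathcal S_{\mathbf v}$.

Write $n_k(B,t_j)$ for the number of near-maximizers at time $t_j$. Summing (7) over $\mathbf v$ gives

$$\mathbb E\prod_jn_k(B,t_j)\le e^{\varepsilon k}+\tfrac13 .$$

Conditioning on $\|Z\|_\infty\le\alpha$ at most doubles this expectation, so it stays below $e^{\varepsilon k+1}$. Under the conditioning, Jensen's inequality gives $\sum_j\mathbb E\ln n_k(B,t_j)\le\varepsilon k+1$. Sum over the at most $D+w$ residue classes and divide by $T-w+1\ge T/w$. This proves the claim with $\varepsilon k+1$ in place of $\varepsilon k+2$.

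For integers $k>k_0$ we have $n_k(B)=|B|=n_{k_0}(B)$, so the same bound holds. For real $k$, round up and use $\varepsilon\le1$. □

Write $z^*(v,r)=\max_{B(v,r)}z$.

**Lemma 7.** *Let $i\ge0$ and $r=2^{i-2}$, and let $v\sim\mu$ be independent of $z$. Then*

$$\varepsilon\,\mathbb E\big[z^*(v,16r)-z^*(v,r)\big]+2\ \ge\ \frac{T}{5w^22^i}\Big(\frac{H_\mu(4r)-H_\mu(2r)}{16}-1\Big).$$

*Proof.* Given $v$, draw a center $y$ from $\mu$ conditioned on $B(v,6r)$, independently of $z$. Let $\nu$ be the law of $y$, and let $\pi_y$ be the law of $v$ given $y$. Put

$$B=B(y,7r),\qquad A=-\ln\pi_y(B(v,2r))\ge0,$$

$$J=\frac{5w^22^i}{T}\Big(\varepsilon\big(\max_Bz-z^*(v,r)\big)+2\Big).$$

We have $B(v,r)\subseteq B\subseteq B(v,16r)$. It therefore suffices to show

$$\mathbb EA\ge H_\mu(4r)-H_\mu(2r)\qquad\text{and}\qquad \mathbb EJ\ge\mathbb EA/16-1 .$$

For the first inequality, note that $B(v',6r)\supseteq B(v,4r)$ whenever $v'\in B(v,2r)$. Bayes' rule gives

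$$\pi_y(B(v,2r))\le\frac{\mu(y)}{\nu(y)}\cdot\frac{\mu(B(v,2r))}{\mu(B(v,4r))}.$$

Take logarithms and expectations. The term $\mathbb E\ln(\nu(y)/\mu(y))$ is a relative entropy and hence non-negative. This proves the first inequality.

For the second, condition on $y$. Then $B$ is fixed, and $v\sim\pi_y$ is independent of $z$. For $a\in\{1,2,4,\dots\}$ let $p_a=\Pr[a\le A<2a]$. We claim that

$$\Pr[a\le A<2a,\ J<a/4]\le p_a/2+e^{-a/2}. \tag{8}$$

Define $k$ by $5w^22^i(\varepsilon k+2)/T=a/4$. The event $J<a/4$ means $z^*(v,r)>\max_Bz-k$, which is impossible if $k\le0$. So let $k>0$. Lemma 6 with $D=4\cdot2^i$ gives $\mathbb E\ln n_k(B)\le a/4$. By Markov's inequality, $n_k(B)>e^{a/2}$ with probability at most $\frac12$. By independence, this case contributes at most $p_a/2$ to (8).

Now fix $z$ with $n_k(B)\le e^{a/2}$. If $J<a/4$, then $v\in B(x,r)$ for one of the $n_k(B)$ near-maximizers $x$. If also $A\ge a$, then

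$$\pi_y(B(x,r))\le\pi_y(B(v,2r))\le e^{-a}.$$

All such $v$ are thus covered by at most $e^{a/2}$ balls, each of mass at most $e^{-a}$. This proves (8).

Finally, $\mathbb EA\le1+2\sum_aap_a$ and $\sum_aae^{-a/2}\le3$. Hence

$$\mathbb EJ\ge\sum_a\frac a4\Big(\frac{p_a}2-e^{-a/2}\Big)\ge\frac{\mathbb EA-1}{16}-\frac34\ge\frac{\mathbb EA}{16}-1 .$$

Averaging over $y$ completes the proof. □

*Proof of Theorem 4.* Sum lemma 7 over $i=0,\dots,I$. The function $z^*(v,\cdot)$ is nondecreasing with values in $[-\alpha,\alpha]$. Each of its dyadic increments is counted at most four times. The left sides therefore sum to at most $8\varepsilon\alpha+2T$.

On the right, $H_\mu(\frac12)=0$, and summation by parts gives

$$\sum_{i=0}^I2^{-i}\big(H_\mu(2^i)-H_\mu(2^{i-1})\big)\ge\Psi_\mu/2 .$$

Consequently

$$8\varepsilon\alpha+2T\ge\frac{T}{5w^2}\Big(\frac{\Psi_\mu}{32}-2\Big).$$

Thus $T\Psi_\mu/w^2=O(\varepsilon\alpha+T)$. By lemma 5, both $T$ and $\ln(L|V|/\beta)$ are $O(\varepsilon(\alpha+1))$. □

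## 5 COMPARISON OF THE BOUNDS

### 5.1 Fixed Windows

In this subsection the city is two-way, $w$ is fixed, $1/T\le\varepsilon\le1$ and $0<\beta\le\frac12$. Let $\alpha^*$ be the infimum of the $\alpha$ for which a real-time $\varepsilon$ DP algorithm has $(\alpha,\beta)$ error.

Call the city *homogeneous*, with constant $\kappa>0$, if the average of $\ln|B(v,r)|$ over $v\in V$ is at least $\kappa\ln b_1(r)$ for $1\le r\le T$. Vertex-transitive graphs have $\kappa=1$.

**Theorem 8.** *Suppose the city is homogeneous and $K\ln|V|\le C_0T$. There are $c,C>0$, depending only on $w$, $\kappa$ and $C_0$, such that*

$$c\Big(T\,\Gamma_-+\ln\frac{L|V|}\beta\Big)\le\varepsilon(\alpha^*+1)\le C\Big(T\,\Gamma_++\ln\frac{L|V|}\beta\Big).$$

*The upper bound does not need homogeneity.*

*Proof.* Apply theorem 3 with $k=2$ and $M=2TR$. Since $R\le w|V|^w$, we have $K\ln(2M)=O(T)$. This gives the upper bound.

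The sequence $h(2^i)/2^i$ is nonincreasing. For $g\ge1$, the $2^{g-1}$ indices with $2^{g-1}\le i<2^g$ therefore satisfy $h(2^i)/2^i\ge a_g$. Hence $\Gamma_-\le2\sum_{i\le I}h(2^i)/2^i$.

In a two-way city we may take $\Delta=b_1(1)$. Then (2) gives $h(r)\le\ln(w(r+1))+w\ln b_1(r)$. By homogeneity, $\Gamma_-=O(1+\Psi_\mu)$ for uniform $\mu$. Theorem 4 gives the lower bound. □

**Corollary 9.** *In each row of table 1,*

$$\varepsilon(\alpha^*+1)=\Theta\big(TF+\ln(L|V|/\beta)\big).$$

*All rows but the first assume $K\ln|V|=O(T)$. Growth conditions refer to $1\le r\le T$, and the constants in the conclusion depend on those in the assumptions.*

Table 1: Optimal error in two-way cities, for fixed $w$.

| Network | $F$ |
|---|---|
| Square grid of any size | $1$ |
| $\ln b_1(r)=O(r^a)$ with $a<1$ | $1$ |
| Homogeneous, $\ln b_1(r)=\Theta(r/\ln^p(2r))$ with $p>1$ | $1$ |
| The same with $0<p<1$ | $\ln^{1-p}T$ |
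| Bounded-degree expander on at least 16 vertices | $\ln\ln\lvert V\rvert$ |
| Complete graph | $\ln\lvert V\rvert$ |

*Proof.* For fixed $w$, the function $h(r)$ has the same order as $\ln(r+1)+\ln b_1(r)$. The term $\ln(r+1)$ contributes $O(1)$ to $\sum_g\sqrt{\gamma_g}$.

In the first two rows this sum is bounded, and lemma 5 gives the lower bound. For the grid, apply theorem 3 to zones made of $T$ starting times and a $T\times T$ square. Then $k\le18$ and $M=O(T^3)$, so no condition on $|V|$ is needed.

In the next two rows, $\ln(2r_g)=2^g\ln2$ gives $\gamma_g=\Theta(2^{(1-p)g})$. Both sums in definition 3 are geometric, and $2^K=\Theta(\ln T)$.

In an expander, $\ln|B(v,r)|=\Theta(\min\{r,\ln|V|\})$ for every $v$. The resulting contribution to $\gamma_g$ is $\Theta(2^g)$ while $r_g\le\ln|V|$. It peaks at order $\ln\ln|V|$ and then decreases at least geometrically.

In the complete graph the contribution is $\Theta(2^g\ln|V|/r_g)$. □

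For $p=1$ we have $\gamma_g=\Theta(1)$. The coefficient of $T$ is then between $\Omega(K)$ and $O(K^2)$, so it is unbounded.

*Remark 2.* Every $p>0$ occurs. Put $\psi(r)=\sum_{j=1}^r(\log_2(2j))^{-p}$. Take a tree of height $T$ in which each vertex at height $j$ has $2^{\lfloor\psi(j)\rfloor}$ leaves below it, and add loops. By concavity of $\psi$, every ball of radius $r$ has at most $(r+1)^22^{\psi(r)+1}$ vertices. The leaves form a constant fraction of the vertices, and their balls have at least $\max\{2,2^{\lfloor\psi(\lfloor r/2\rfloor)\rfloor}\}$ vertices. The tree is therefore homogeneous with the required growth, and $\ln|V|=O(T/\ln^pT)$.

### 5.2 Entire Routes

For every city and every $w$, (2) gives $a_g\le\ln(4\Delta+4)$. Hence $\Gamma_+=O(\ln(2\Delta)\ln T)$. Since $R\le T|V|\Delta^{T-1}$, algorithm 1 has error

$$O\Big(\frac{T\ln T\,\ln(2\Delta)+K\ln(L|V|/\beta)}{\varepsilon}\Big).$$

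This applies to $w=T$. When the number of routes is exponential in $T$, bound (1) is $\Omega(T^2/\varepsilon)$.

**Discussion** In two-way cities of bounded degree, lemma 5 shows that the displayed bound is optimal up to a factor $O(\ln T)$. Theorem 4 does not close this gap, because its attack needs time for a vehicle's recorded history to be overwritten. We have not optimized constants, and we claim no improvement at the value $T=10$ simulated by (Gelderie et al., 2024).

## 6 CONCLUSION

Ghost cars can make light-tailed noise purely differentially private. For routes of fixed length on slowly growing networks, this replaces the product in (1) by a sum, under the assumptions of corollary 9. A vehicle can also probe the noise at every spatial scale. On rapidly growing two-way networks, this rules out the same improvement for every algorithm.

We do not know whether volume growth alone determines the optimal error when $\Gamma_-$ and $\Gamma_+$ have different orders. Our lower bound also uses very many vehicles, and it would be useful to know how many it needs.

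## APPENDIX

### Proof of Lemma 2

Write $a=a_g$ and $H=h(r_g)=ar_g\ge\ln2$. Consider a ghost with labels $i_l$ and time gaps $\tau_l$. Its weight is at least $T$, and its gaps sum to less than $T$. Hence

$$q_\sigma\le e^{-8aT}\prod_le^{-8a2^{i_l}}\le e^{-6aT}\prod_le^{-2a\tau_l}\prod_le^{-8a2^{i_l}}. \tag{9}$$

The label factors of one cell sum to

$$\sum_{i\text{ of class }g}e^{-8a2^i}\le\sum_{j\ge0}e^{-8H2^j}\le2e^{-8H}.$$

Given one cell and a gap $\tau$, there are at most $b_w(\tau)$ choices for the next cell, and likewise for the previous one. By (3),

$$\sum_{\tau\ge1}b_w(\tau)e^{-2a\tau}\le e^{2H}\sum_{\tau\ge1}b_w(\tau)e^{-2h(\tau)}\le e^{2H}\sum_{\tau\ge1}\frac1{(\tau+1)^2}\le e^{2H}.$$

Extending a sequence by one labelled cell at a given end thus contributes a total factor of at most $2e^{-6H}\le1/32$. Start at $c$ and extend any number of times at both ends. Summing (9) gives at most

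$$e^{-6aT}\cdot2e^{-8H}\cdot(32/31)^2\le e^{-6aT}/100 .\qquad\square$$

### Sampling the Ghosts

Fix a first cell and a class, and generate a proposal as follows. Choose the first label $i$ with probability $e^{-8a2^i}$. Then repeatedly either stop, with probability $\frac12$, or append a given admissible cell at gap $\tau$ with label $i$, with probability $e^{-2a\tau-8a2^i}$. All remaining probability discards the proposal. The sums above show that this is well defined. By (9), each ghost $\sigma$ is proposed with a known probability of at least $2q_\sigma$.

The geometric variable $N_\sigma$ has the law of $\sum_{n\ge1}nY_n$, where the $Y_n$ are independent Poisson variables with means $q_\sigma^n/n$. This follows by comparing generating functions.

Draw a Poisson number of proposals with mean one, and give each a multiplicity $n$ with probability $2^{-n}$. The pair $(\sigma,n)$ then has intensity at least $2q_\sigma2^{-n}\ge q_\sigma^n/n$. Thinning to the latter intensity produces the independent variables $N_\sigma$ exactly. Each cell and class requires a constant expected number of proposals and hops.
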